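# The Gain and the Cost of Coordinate Grouping in Adam on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Block diagonal matrix adaptation has been reported to calm the oscillations of Adam. We determine how far this effect can go on strongly convex quadratics with bounded, nondegenerate, i.i.d. additive gradient noise, at a constant stepsize and in the limit $\beta_2\to1$. We compare the long-run mean losses of block diagonal and diagonal Adam at equal hyperparameters, up to an additive term proportional to the stabilizer $\delta$. The largest factor by which groups of size at most $b\ge2$ can lower the loss is $\Theta\big(b+(b/(1-\beta_1))^{1/3}\big)$. Grouping can also *raise* the loss, and the worst factor is $\Theta\big((1-\beta_1)^{-1/2}\big)$, already for groups of size two. For $\beta_1>1/3$ and unrestricted group size, the worst factor is $(1+\beta_1)/\sqrt{8\beta_1(1-\beta_1)}$ up to an additive $1/3$. This value is approached even when the noise covariance is proportional to the Hessian.

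## 1 Introduction

AdaGrad [1] and Adam [2] usually keep only the diagonal of the gradient outer product. Yun, Lozano and Yang [3] instead keep its diagonal blocks, one for each group of coordinates. From a term in their convergence bound, they predict that grouping reduces oscillation, and they observe this when training networks. Their theorems are upper bounds for each method separately. They therefore do not say how large the reduction can be, or whether it always occurs.

Some oscillation is unavoidable, since Adam with a non-vanishing stepsize fails to converge under noise [4]. Cohen et al. [5] observed that Adam often runs at the stability threshold of its frozen preconditioner. Central flows [6] and rod flows [7] model this regime. In particular, [6] derives, heuristically, a convex program for the stationary preconditioner of full-batch diagonal RMSprop. Deterministic dynamics near and beyond the threshold are analyzed in [8, 9].

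Different preconditioner structures are compared by Xie et al. [10, 11] through regret bounds and convergence rates. They show that a richer structure need not have a better bound, because it changes the norms in which the problem is measured. We know of no earlier two-sided comparison between the long-run losses that two groupings actually attain.

**Contributions.** We give such a comparison for noisy quadratics in the limit $\beta_2\to1$ (Assumption 1), at equal hyperparameters and up to an additive term proportional to $\delta$. The stepsize is arbitrary, and the Hessian need not commute with the noise covariance.

- We construct problems on which grouping raises the long-run loss by a factor of order $(1-\beta_1)^{-1/2}$. We prove a dimension-free upper bound of the same order.
- We show that the largest gain from groups of size at most $b\ge2$ is $\Theta\big(b+(b/(1-\beta_1))^{1/3}\big)$. For $\beta_1>0$ and sufficiently large $b$, it is exactly $b$.
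- We show that, for large groups, the increase also occurs when the noise covariance is proportional to the Hessian.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and use $\preceq$ for the Loewner order. A grouping $\mathcal G$ is a partition of $[d]$, and $\mathcal D$ is the partition into singletons. For a given grouping, $\mathcal B$ is the space of symmetric block diagonal matrices, and $\Pi$ sets all entries outside the blocks to zero. We add subscripts when two groupings are present.

## 2 Block Diagonal Adam and Its Loss Floor

We study Algorithm 1 of [3] with exponential averaging and constant parameters $\alpha,\delta>0$ and $\beta=\beta_1\in[0,1)$. Starting from $m_0=0$, $V_0=0$ and any $x_1\in\mathbb R^d$, it computes

$$
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & V_t&=\beta_2V_{t-1}+(1-\beta_2)\,\Pi(g_tg_t^T),\\
P_t&=V_t^{1/2}+\delta I, & x_{t+1}&=x_t-\alpha P_t^{-1}m_t .
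\end{aligned}\tag{1}
$$

The grouping $\mathcal D$ gives diagonal Adam, and $\beta=0$ gives RMSprop.

**Assumption 1.** **(a)** $f(x)=\frac12x^THx$ with $H\succ0$. **(b)** $g_t=Hx_t+\zeta_t$, where the $\zeta_t$ are i.i.d. and bounded, with mean zero and covariance $\Sigma\succ0$.

We measure oscillation by the *loss floor*

$$
\overline F(\mathcal G)=\limsup_{\beta_2\to1}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E f(x_t),
$$

and define $\underline F(\mathcal G)$ in the same way with lower limits. The problem stays fixed while $\beta_2\to1$. Throughout,

$$
\kappa=\frac{2\beta}{1-\beta},\qquad a=\frac{\alpha}{2(1+\kappa)},\qquad K=aH .
$$

**Effect of grouping on the floor.** The following informal picture explains why grouping can hurt. A frozen preconditioner $P$ is stable exactly when $P\succ K$. Suppose that $K$ has one eigenvalue $p\ge1$, with an eigenvector spread evenly over the coordinates. Suppose that all other directions are nearly flat and carry unit noise.

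Diagonal adaptation stabilizes the sharp direction by choosing $P\approx pI$. This also damps the noise in every flat direction, and the loss per coordinate is about $\frac a2(p+\kappa/p)$. A full block enlarges $P$ only in the sharp direction, and pays $\frac a2(1+\kappa)$ in each flat direction. With heavy momentum and $p=\sqrt\kappa$, the second loss is much larger.

## 3 Analysis of the Loss Floor

Fix $\beta$ and $b\ge2$. Let $\mathrm{Cost}_b$ and $\mathrm{Gain}_b$ be the least constants such that

$$
\overline F(\mathcal G)\le \mathrm{Cost}_b\,\big(\underline F(\mathcal D)+a\delta d\big),\qquad
\overline F(\mathcal D)\le \mathrm{Gain}_b\,\big(\underline F(\mathcal G)+a\delta d\big)
$$

for all $d,\alpha,\delta,x_1$, all problems satisfying Assumption 1, and all $\mathcal G$ whose groups have size at most $b$. The additive term is negligible in our examples.

**Theorem 1 (Cost of grouping).** *For $\beta\ge1/3$, put*

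$$
R=\frac{1+\kappa}{2\sqrt\kappa}=\frac{1+\beta}{\sqrt{8\beta(1-\beta)}} .
$$

*Then, for every $b\ge2$,*

$$
\frac1b+\Big(1-\frac1b\Big)R\ \le\ \mathrm{Cost}_b\ \le\ \frac{4R^2}{4R-1}\ \le\ R+\frac13 .
$$

*For $\beta<1/3$ we have $1\le\mathrm{Cost}_b\le(1+\sqrt5)/2$. For $\beta=0$ and $b\ge4$ we have $\mathrm{Cost}_b\ge5/4$.*

**Remarks.** The predicted reduction in oscillation therefore fails in general, even for RMSprop. Without momentum the damage is at most a constant factor. With momentum, $\sup_b\mathrm{Cost}_b\sim1/\sqrt{2(1-\beta)}$ as $\beta\to1$.

Two standard measures of a grouping are the AdaGrad quantity $\operatorname{tr}(\Pi\Sigma)^{1/2}$ and the adaptive smoothness $\min\{\operatorname{tr}Q:Q\in\mathcal B,\ Q\succeq H\}$ of [10, 11]. Neither can increase when groups are merged, so neither detects this effect.

**Theorem 2 (Gain from grouping).** *For every $\beta\in[0,1)$ and $b\ge2$,*

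$$
\max\Big\{b,\ \tfrac16(\kappa b)^{1/3}\Big\}\ \le\ \mathrm{Gain}_b\ \le\ b+2\sqrt b+3\big((1+\kappa)b\big)^{1/3}.
$$

*If $\beta>0$ and $b\ge(1+\kappa)^2/\kappa$, then $\mathrm{Gain}_b=b$.*

**Remarks.** The upper bound applies even to a grouping chosen with full knowledge of $H$ and $\Sigma$. At a fixed group size, the possible cost grows like $\kappa^{1/2}$, while the possible gain grows only like $\kappa^{1/3}$. For the values $\beta=0.9$ and $b=25$ used in [3], the theorems give $\mathrm{Gain}_b=25$ and $2.18\le\mathrm{Cost}_b\le2.53$.

Both proofs pass to limits of stationary laws of $V_t$. They do not assume that $V_t$ settles at an equilibrium. The main difficulty is that $P_t$ can leave the stable region, so rare bursts might carry a positive share of the loss. Lemma 3 rules this out.

## 4 Noise Proportional to the Hessian

In the examples for Theorems 1 and 2, the noise is almost orthogonal to the sharp directions. A common model near a minimizer is instead $\Sigma\propto H$. The cost of grouping persists in that model.

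**Theorem 3.** *Let $\beta>1/3$, $\alpha>0$ and $R'<R$. There are $d$, $\delta>0$ and a problem satisfying Assumption 1 with $\Sigma\propto H$ such that the single group $\mathcal G=\{[d]\}$ has*

$$
\underline F(\mathcal G)\ \ge\ R'\big(\overline F(\mathcal D)+a\delta d\big).
$$

## 5 Concluding Remarks

We determined the order of the largest gain and the largest cost of grouping for the loss floor of Adam on noisy quadratics. The results concern the limit $\beta_2\to1$ and give no rate for that limit. They compare floors at equal stepsize, and do not compare the time needed to reach them. The exact cost remains open; for RMSprop with $b\ge4$ it lies between $5/4$ and $(1+\sqrt5)/2$.

# Supplementary Materials

## A Proofs of Main Theorems

Write $\varepsilon=1-\beta_2$ and $z_t=(x_t,m_{t-1})$. Then (1) has the form

$$z_{t+1}=A(P_t)z_t+A'(P_t)\zeta_t,$$

where the matrices $A$ and $A'$ are continuous and bounded on $\{P\succeq\delta I\}$. When $V\succeq0$ is given, $P$ denotes $V^{1/2}+\delta I$.

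### A.1 Technical Lemmas for Theorem 1

The first lemma is the classical variance computation for momentum SGD; compare [5, 12]. Let $(\mu_i,e_i)$ be orthonormal eigenpairs of $P^{-1/2}KP^{-1/2}$. We call $y_i=e_i^TP^{1/2}x$ the *modes* of $x$, and put $s_i=e_i^TP^{-1/2}\Sigma P^{-1/2}e_i>0$.

**Lemma 1.** *Freeze $P_t=P$. If $z_t$ has an invariant law with finite second moments, then $P\succ K$. If $P\succ K$, then $A(P)$ has spectral radius less than one and there is a unique invariant law. Under that law, put*

$$Y=\mathbb E[Hxx^TH],\qquad \ell=\langle K^{-1},Y\rangle=\tfrac2a\mathbb Ef(x).$$

*Mode $i$ contributes $\ell_i=(1+\kappa)s_i/(1-\mu_i)$ to $\ell$ and $\mu_i\ell_i$ to $\langle P^{-1},Y\rangle$. In particular,*

$$
\ell=(1+\kappa)\langle P^{-1},\Sigma\rangle+\langle P^{-1},Y\rangle. \tag{2}
$$

*Proof.* Since $\alpha(1-\beta)=2a(1+\beta)$, each mode obeys

$$
y_{t+1}=cy_t-\beta y_{t-1}-2a(1+\beta)\xi_t,\qquad c=(1+\beta)(1-2\mu),
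$$

where $\xi_t$ is independent of the past, with mean zero and variance $s$. In a stationary state, multiplying by $y_t$ gives $(1+\beta)\mathbb Ey_ty_{t-1}=c\,\mathbb Ey^2$. Squaring the recursion then gives

$$\mu(1-\mu)\,\mathbb Ey^2=a^2(1+\kappa)s.$$

This forces $\mu<1$. Conversely, for $0<\mu<1$ both roots of $\lambda^2-c\lambda+\beta$ lie in the open unit disc. These roots, taken over all modes, are the eigenvalues of $A(P)$. The formulas follow from

$$(Hx)^TK^{-1}Hx=\sum_i\mu_iy_i^2/a^2,\qquad (Hx)^TP^{-1}Hx=\sum_i\mu_i^2y_i^2/a^2. \qquad\square$$

**Lemma 2.** *For each $0<\varepsilon\le(1-\beta)/2$, the iterates of (1) stay in a deterministic bounded set. After a deterministic time they satisfy $\operatorname{tr}V_t\le C_0$, where $C_0$ does not depend on $\varepsilon$.*

*Proof.* The constants $c,C>0$ below do not depend on $\varepsilon$. Put

$$
U_t=V_t+\delta^2I,\quad r_t=\operatorname{tr}U_t^{1/2},\quad |v|_t^2=v^TP_t^{-1}v,\quad q_t=m_t^TU_t^{-1}m_t,\quad w_t=g_t^TU_t^{-1}g_t .
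$$

Let $\Delta$ denote the value at $t$ minus the value at $t-1$. We have $U_t\preceq P_t^2\preceq2U_t$ and $P_t\succeq\sqrt{1-\varepsilon}\,P_{t-1}$. With $U'=(1-\varepsilon)U_{t-1}$, we also have $U_t-U'=\varepsilon\Pi(g_tg_t^T)+\varepsilon\delta^2I$. For $\rho=2\beta/(1+\beta)<1$, it follows that

$$
\begin{aligned}
&\text{(i)}&&2(1-\beta)\,g_t^TP_t^{-1}m_t\ge\Delta|m_t|_t^2+(1-\beta)^2|g_t|_t^2,\\
&\text{(ii)}&&q_t\le\rho q_{t-1}+w_t,\quad\text{that is,}\quad(1-\rho)q_t\le w_t-\rho\,\Delta q_t,\\
&\text{(iii)}&&\varepsilon w_t\le\min\{d,\ \Delta\log\det U_t+2d\varepsilon\},\\
&\text{(iv)}&&\sqrt{1-\varepsilon}\,\Delta r_t+\tfrac\varepsilon2r_t\le\sqrt2\,\varepsilon|g_t|_t^2+\varepsilon\delta d .
\end{aligned}
$$

These hold for the following reasons.

- For (i), square $\beta m_{t-1}=m_t-(1-\beta)g_t$ in the norm $|\cdot|_t$, and use $\beta^2\le\sqrt{1-\varepsilon}$.
- For (ii), use convexity and $\beta/(1-\varepsilon)\le\rho$.
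- For (iii), use $\varepsilon w_t\le d-\operatorname{tr}(U_t^{-1}U')\le-\log\det(U_t^{-1}U')$.
- For (iv), use $\operatorname{tr}U_t^{1/2}-\operatorname{tr}U'^{1/2}\le\langle U_t^{-1/2},U_t-U'\rangle$, which follows from $U_t^{-1/2}\preceq U'^{-1/2}$.

The noise is bounded and $\|x_{t+1}-x_t\|^2\le\alpha^2q_t$. Hence

$$
f(x_{t+1})-f(x_t)\le-\alpha\,g_t^TP_t^{-1}m_t+C(1+q_t).
$$

Multiply by $\varepsilon$ and substitute (i)–(iv). We obtain $\Delta W_t\le\varepsilon(C-cr_t)$ for

$$
W_t=\varepsilon\big(f(x_{t+1})+c_1|m_t|_t^2+c_2q_t\big)+c_3r_t-c_4\log\det U_t,
$$

where $0\le c_i\le C$ and $c_3\ge c$.

By (ii) and (iii), $\varepsilon q_t\le d/(1-\rho)$. Moreover, $\varepsilon\|g_t\|^2\le r_t^2$, $|m_t|_t^2\le(r_t+\delta)q_t$, and $2d\log\delta\le\log\det U_t\le2d\log r_t$. Together with $f(x_{t+1})\le C(1+\|g_t\|^2+q_t)$, these give, for $t\ge1$,

$$
\varepsilon f(x_{t+1})+cr_t-C\le W_t\le C(1+r_t^2).
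$$

So there is $C'$, independent of $\varepsilon$, such that $W_t>C'$ implies $\Delta W_t\le-\varepsilon$. Thus $W_t\le\max\{C',W_0-\varepsilon t\}$, which proves both claims. $\square$

Call $V\in\mathcal B$ *stable* if $V\succeq0$ and $P\succ K$. For stable $V$, let $Y$ and $\ell$ be as in Lemma 1. Call a probability measure $\nu$ *balanced* if it has bounded support, is carried by stable matrices, has $\int\ell\,d\nu<\infty$, and satisfies

$$
\int\langle\nabla h(V),\ \Sigma+Y-V\rangle\,d\nu=0\qquad\text{for all }h\in C^1(\mathcal B). \tag{3}
$$

The next lemma follows the occupation measure approach to averaging [13]. Its second step handles the possible instability of the fast variables.

**Lemma 3.** *Each of $\underline F(\mathcal G)$ and $\overline F(\mathcal G)$ equals $\frac a2\int\ell\,d\nu$ for some balanced $\nu$.*

*Proof.* The chain $(z_t,V_{t-1})$ is Feller. By Lemma 2, the Cesàro averages of its laws have limit points, and these are compactly supported invariant laws with $\operatorname{tr}V\le C_0$. So there are $\varepsilon_j\to0$ and such invariant laws $\pi_j$ for which $\int f\,d\pi_j$ tends to the floor in question. We work with the corresponding stationary processes.

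*Step 1: the limit law.* Stationarity gives $\mathbb E\|g_0\|^2=\mathbb E\operatorname{tr}V_0\le C_0$ and $\mathbb E\|m_0\|^2\le\mathbb E\|g_0\|^2$. Hence $\mathbb E\|z_0\|^2\le C$. Pass to a weak limit $\pi$, and let $\nu$ be its $V$-marginal.

The transition maps converge locally uniformly to the map that fixes $V$ and applies the frozen recursion. Thus, for $\nu$-almost every $V$, the conditional law of $z$ is invariant for the frozen recursion. It has finite second moments by Fatou's lemma. By Lemma 1, $\nu$ is carried by stable matrices, and $\int\ell\,d\nu<\infty$.

Let $\operatorname{gap}(V)=1-\max_i\mu_i$. The $s_i$ are bounded below on $\{\operatorname{tr}V\le C_0\}$, so $\ell\ge c/\operatorname{gap}$. Therefore $1/\operatorname{gap}$ is $\nu$-integrable, and

$$
\nu(\operatorname{gap}\le\eta)=o(\eta)\qquad(\eta\to0). \tag{4}
$$

*Step 2: $\|g_0\|^2$ is uniformly integrable under the $\pi_j$.* Fix $\eta\in(0,1)$ and $M>0$. Consider the window $0\le t<n$, where $n=\lfloor\eta/(2\varepsilon_j)\rfloor$. Call it good if $\operatorname{gap}(V_{-1})>\eta$ and $\|z_0\|<M$.

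In a good window, $P_t\succeq(1-\eta/2)P_{-1}$, so $K\preceq(1-\eta/2)P_t$. Thus $P_t$ stays in a compact set on which the spectral radius of $A(P)$ is less than one. Choose $k$ with $\|A(P)^k\|\le1/4$ throughout that set.

Over $k$ steps, the terms $A'(P_t)\zeta_t$ contribute at most a constant $D$ to the norm of the state. Put $M'=\max\{M,2D\}$. If $\|z_t\|\le M'$, the next $k$ states are bounded independently of $j$, so $V$ changes by $O(\varepsilon_j)$ during those steps. For large $j$, the product of the $k$ matrices $A$ then has norm at most $1/2$. Hence $\|z_{t+k}\|\le M'/2+D\le M'$. By induction, $\|g_t\|\le M''$ throughout a good window, where $M''$ does not depend on $j$.

Every window, good or not, satisfies

$$\sum_{t<n}\|g_t\|^2\le\frac{2\operatorname{tr}V_{n-1}}{\varepsilon_j}\le\frac{2C_0}{\varepsilon_j}.$$

Averaging over the window and applying the portmanteau theorem gives

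$$
\limsup_j\ \mathbb E\big[\|g_0\|^2\mathbf 1\{\|g_0\|>M''\}\big]\le\frac{4C_0}{\eta}\Big(\nu(\operatorname{gap}\le\eta)+\frac C{M^2}\Big).
$$

By (4), the right side can be made arbitrarily small by choosing first $\eta$ and then $M$.

*Step 3: passage to the limit.* Step 2 gives $\int f\,d\pi_j\to\frac a2\int\ell\,d\nu$. For $h\in C^1(\mathcal B)$, stationarity gives

$$
0=\frac{\mathbb E[h(V_0)-h(V_{-1})]}{\varepsilon_j}
=\mathbb E\Big\langle\int_0^1\nabla h\big(V_{-1}+\theta(V_0-V_{-1})\big)d\theta,\ g_0g_0^T-V_{-1}\Big\rangle .
$$

The gradients of $h$ are bounded here, and $V_0-V_{-1}\to0$ in probability. Uniform integrability now yields (3). $\square$

For a balanced $\nu$, define

$$
S=\Pi\Sigma,\quad L=\int\ell\,d\nu,\quad L^+=L+2\delta d,\quad N=\int\langle P^{-1},\Sigma\rangle\,d\nu,\quad \tau=\int\operatorname{tr}P\,d\nu .
$$

By Lemma 3, the theorems reduce to comparing $L$ for one grouping with $L^+$ for another.

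**Lemma 4.** *For a balanced $\nu$, we have $V\succeq S$ almost everywhere, and*

$$
L=(1+\kappa)N+\int\langle P^{-1},V-S\rangle\,d\nu,\qquad N\le\tau,\qquad \tau+\kappa N\le L^+. \tag{5}
$$

*Moreover, every $Q\in\mathcal B$ with $Q\succeq K$ satisfies*

$$
\int\langle Q^{-1},V-S\rangle\,d\nu\le L, \tag{6}
$$

$$
L^2\le\operatorname{tr}Q\cdot\big((1+\kappa)^2\langle Q^{-1},\Sigma\rangle+L\big), \tag{7}
$$

$$
L\le\operatorname{tr}Q+2(1+\kappa)N. \tag{8}
$$

*Proof.* Take $h=\frac12\operatorname{tr}(S-V)_+^2$ in (3). Since $Y\succeq0$, we get $\int\operatorname{tr}(S-V)_+^2\,d\nu\le0$. So $V\succeq S$.

Both $V\mapsto P^{-1}$ and the constant $Q^{-1}$ are gradients of $C^1$ functions on $\mathcal B$. The first comes from $\operatorname{tr}\phi(V)$ with $\phi'(v)=1/(\sqrt{v_+}+\delta)$. Thus

$$
\int\langle\Gamma,V-S\rangle\,d\nu=\int\langle\Gamma,Y\rangle\,d\nu\qquad\text{for }\Gamma=P^{-1}\text{ and }\Gamma=Q^{-1}. \tag{9}
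$$

With (2), this gives the identity in (5). The two inequalities in (5) follow from $\operatorname{tr}P-2\delta d\le\langle P^{-1},V\rangle\le\operatorname{tr}P$. Since $Q^{-1}\preceq K^{-1}$, (9) also gives (6).

For $M\succeq0$, the Cauchy–Schwarz inequality gives

$$\langle P^{-1},M\rangle^2\le\langle Q,P^{-1}MP^{-1}\rangle\,\langle Q^{-1},M\rangle.$$

Apply this to $M_1=S$ and $M_2=V-S$, and put $q_i=\int\langle Q,P^{-1}M_iP^{-1}\rangle\,d\nu$. Using (6), we obtain

$$
N\le\sqrt{q_1\langle Q^{-1},\Sigma\rangle},\qquad\int\langle P^{-1},V-S\rangle\,d\nu\le\sqrt{q_2L}.
$$

Since $P^{-1}VP^{-1}\preceq I$, we have $q_1+q_2\le\operatorname{tr}Q$. Substituting into (5) and applying Cauchy–Schwarz again proves (7). Using instead $\sqrt{q_2L}\le(\operatorname{tr}Q+L)/2$ proves (8). $\square$

Our examples use a doubling construction. Take $d_0\times d_0$ matrices $K_0\succeq0$ and $\Sigma_0\succ0$, and a grouping of $[d_0]$ with space $\mathcal B_0$ and projection $\Pi_0$. In dimension $2d_0$, use two copies of the grouping and set

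$$
K=\frac12\begin{pmatrix}K_0&K_0\\K_0&K_0\end{pmatrix}+\eta I,\qquad
\Sigma=\begin{pmatrix}\Sigma_0&-\Sigma_0\\-\Sigma_0&\Sigma_0\end{pmatrix}+\eta I,\qquad\delta=\eta .
$$

The noise is $\Sigma^{1/2}$ times a vector of independent random signs. The convex program in the next proof has the form proposed in [6], with the noise covariance in place of the gradient outer product.

**Lemma 5.** *Suppose that $Q\in\mathcal B_0$, $Q\succ0$, and $Y_0\succeq0$ satisfy*

$$
Q\succeq K_0,\qquad Q^2=\Pi_0(\Sigma_0+Y_0),\qquad(Q-K_0)Q^{-1}Y_0=0. \tag{10}
$$

*Then, for any balanced measures of the doubled problems, $L\to2\operatorname{val}(Q)$ as $\eta\to0$, where*

$$\operatorname{val}(Q)=\operatorname{tr}Q+\kappa\langle Q^{-1},\Sigma_0\rangle.$$

*Proof. Step 1: a convex program.* The function $J(P)=\operatorname{tr}P+\langle P^{-1},\Sigma_0\rangle$ is strictly convex. Its gradient in $\mathcal B_0$ at $Q$ is $\Pi_0Z$, where $Z=Q^{-1}Y_0Q^{-1}$. For $P\succeq K_0$ we have $\langle Z,P-Q\rangle\ge\langle Z,K_0-Q\rangle=0$. So $Q$ is the unique minimizer of $J$ over the positive definite $P\in\mathcal B_0$ with $P\succeq K_0$.

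*Step 2: the two copies synchronize.* All $O(\cdot)$ bounds below are uniform in $\eta\le1$. The matrix $\tilde Q=(Q\oplus Q)+\eta I$ dominates $K$. By (7) and (6), $L=O(1)$ and $\int\operatorname{tr}V\,d\nu=O(1)$. Also $P^{-1}=O(1)$, since $V\succeq S$. Pass to a weak limit $\nu_0$ along a subsequence.

Write $V=V^1\oplus V^2$. The two halves of $Hx$ differ by $\eta(x^1-x^2)/a$. Since $K\succeq\eta I$, this difference has second moment $O(\eta\ell)$. As $\operatorname{tr}Y=O(\ell)$, the two diagonal $d_0\times d_0$ blocks of $Y$ differ by $O(\sqrt\eta\,\ell)$. Taking $h=(1+\|V^1-V^2\|_F^2)^{1/2}$ in (3) gives

$$\int\frac{\|V^1-V^2\|_F^2}{h}\,d\nu=O(\sqrt\eta).$$

Hence, under $\nu_0$, $V^{1/2}=P_1\oplus P_1$ with $P_1\succeq K_0$. For such matrices, $KP^{-1}\Sigma=0$ at $\eta=0$. Since $P^{-1}$ is bounded, it follows that

$$
\omega:=\int\sum_i\mu_is_i\,d\nu=\int\operatorname{tr}(P^{-1}KP^{-1}\Sigma)\,d\nu\ \longrightarrow\ 0 .
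$$

*Step 3: a variational inequality.* Fix $\theta\in(0,1/2)$. Under the frozen law, split $x=x'+x''$ into the modes with $\mu_i>\theta$ and the remaining modes. Write $\|v\|_M^2=v^TMv$. Lemma 1 gives

$$
\mathbb E\|Hx'\|_{\tilde Q^{-1}}^2\le\sum_{\mu_i>\theta}\ell_i\le\langle P^{-1},Y\rangle+\frac{1+\kappa}\theta\sum_i\mu_is_i,
$$

$$
\mathbb E\|Hx''\|_{P^{-1}}^2=\sum_{\mu_i\le\theta}\mu_i\ell_i\le2\theta(1+\kappa)\langle P^{-1},\Sigma\rangle=O(\theta).
$$

The second bound implies $\mathbb E\|Hx''\|_{\tilde Q^{-1}}^2=O(\theta\operatorname{tr}P)$, whose integral is $O(\theta)$. Apply the triangle inequality in $L^2$, let $\eta\to0$, and then let $\theta\to0$. With (9), this gives

$$
\limsup_{\eta\to0}\int\langle\tilde Q^{-1}-P^{-1},V-S\rangle\,d\nu\le0 .
$$

*Step 4: identification of the limit.* The last integrand is uniformly bounded below. Using Fatou's lemma and $\langle Q^{-1},P_1^2\rangle\ge2\operatorname{tr}P_1-\operatorname{tr}Q$, we get

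$$
\int\big(J(P_1)-J(Q)\big)d\nu_0\le\int\langle Q^{-1}-P_1^{-1},P_1^2-\Sigma_0\rangle\,d\nu_0\le0 .
$$

So $P_1=Q$ almost surely. By (5),

$$L=\int\big(\langle P^{-1},V\rangle+\kappa\langle P^{-1},\Sigma\rangle\big)\,d\nu.$$

This integrand is $O(1+\sqrt{\operatorname{tr}V})$ and hence uniformly integrable. The claim follows. $\square$

### A.2 Proof of Theorem 1

**Upper bounds.** Take any balanced measures $\nu_{\mathcal G}$ and $\nu_{\mathcal D}$. Put $Q=\int P\,d\nu_{\mathcal D}$. This matrix is diagonal and dominates $K$. It has $\operatorname{tr}Q=\tau_{\mathcal D}$, and $\langle Q^{-1},\Sigma\rangle\le N_{\mathcal D}$ by convexity of the inverse. Applying (7) to $\mathcal G$ gives

$$
L_{\mathcal G}^2\le\tau_{\mathcal D}\big((1+\kappa)^2N_{\mathcal D}+L_{\mathcal G}\big). \tag{11}
$$

Suppose $\beta\ge1/3$, that is, $\kappa\ge1$. Put $c=\kappa/(1+\kappa)^2=1/(4R^2)$. By (5) and (11),

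$$
L_{\mathcal D}^+\ge\tau_{\mathcal D}+\frac{cL_{\mathcal G}^2}{\tau_{\mathcal D}}-cL_{\mathcal G}\ge(2\sqrt c-c)L_{\mathcal G}=\frac{4R-1}{4R^2}L_{\mathcal G}.
$$

Since $R\ge1$, we have $4R^2/(4R-1)\le R+1/3$.

If $\kappa<1$, then

$$(\tau+\kappa N)^2-(1+\kappa)^2\tau N=(\tau-N)(\tau-\kappa^2N)\ge0.$$

So (11) gives $L_{\mathcal G}^2\le(L_{\mathcal D}^+)^2+L_{\mathcal D}^+L_{\mathcal G}$, which yields the factor $(1+\sqrt5)/2$.

**Lower bounds.** We apply Lemma 5 to two groupings of the same problem. Let $u$ be the unit vector in $\mathbb R^{d_0}$ with equal positive entries.

*Example 1.* Take $d_0=b$, $K_0=p\,uu^T$ with $p\ge1$, and $\Sigma_0=I$. The following pairs satisfy (10).

| Grouping | $Q$ | $Y_0$ | $\operatorname{val}(Q)$ |
|---|---|---|---|
| singletons | $pI$ | $b(p^2-1)uu^T$ | $b(p+\kappa/p)$ |
| one group | $I+(p-1)uu^T$ | $(p^2-1)uu^T$ | $p+\kappa/p+(b-1)(1+\kappa)$ |

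For $\kappa\ge1$ and $p=\sqrt\kappa$, the second value divided by the first is $\frac1b+(1-\frac1b)R$. For any $\kappa$, the choice $p=1$ gives the ratio $1$.

*Example 2.* Let $\kappa=0$, $d_0=4$, $K_0=I-uu^T$ and $\Sigma_0=(4-3\theta)uu^T+\theta K_0$, with $0<\theta<1$. For singletons, (10) holds with $Q=I$ and $Y_0=0$. For one group, it holds with $Q=K_0+\sqrt{4-3\theta}\,uu^T$ and $Y_0=(1-\theta)K_0$. The ratio of the values is $(3+\sqrt{4-3\theta})/4$, which tends to $5/4$ as $\theta\to0$. $\square$

### A.3 Technical Lemma for Theorem 2

**Lemma 6.** *If $P,Q\succ0$ and $0\prec S\preceq bQ^2$, then*

$$\langle Q^{-1},S\rangle^3\le b\,\langle P^{-1},S\rangle^2\,\langle Q^{-1},P^2\rangle.$$

*Proof.* Two applications of the Cauchy–Schwarz inequality give

$$
\langle Q^{-1},S\rangle^2=\langle P^{-1/2}S^{1/2},P^{1/2}Q^{-1}S^{1/2}\rangle^2\le\langle P^{-1},S\rangle\operatorname{tr}(PQ^{-1}SQ^{-1}),
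$$

$$
\big(\operatorname{tr}(PQ^{-1}SQ^{-1})\big)^2=\langle Q^{-1/2}P,Q^{-1/2}SQ^{-1}\rangle^2\le\langle Q^{-1},P^2\rangle\,\langle Q^{-1},SQ^{-2}S\rangle .
$$

The hypothesis gives $S^{1/2}Q^{-2}S^{1/2}\preceq bI$, so $SQ^{-2}S\preceq bS$. Combine these bounds and divide by $\langle Q^{-1},S\rangle$. $\square$

### A.4 Proof of Theorem 2

**Upper bounds.** Take any balanced measures for $\mathcal G$ and $\mathcal D$. By Cauchy–Schwarz, every positive semidefinite $M\in\mathcal B_{\mathcal G}$ satisfies $M\preceq b\,\Pi_{\mathcal D}M$. Hence the diagonal matrix $\bar Q=b\,\Pi_{\mathcal D}\int P\,d\nu_{\mathcal G}$ satisfies

$$\bar Q\succeq K,\qquad\operatorname{tr}\bar Q=b\tau_{\mathcal G},\qquad\langle\bar Q^{-1},\Sigma\rangle\le N_{\mathcal G}.$$

Applying (8) to $\mathcal D$ gives

$$
L_{\mathcal D}\le bL_{\mathcal G}^++2(1+\kappa)N_{\mathcal D}. \tag{12}
$$

It remains to bound $N_{\mathcal D}$. Fix a diagonal preconditioner $Q$ drawn from $\nu_{\mathcal D}$. Almost surely, $Q\succeq K$, $Q\succeq\delta I$ and $bQ^2\succeq b\,\Pi_{\mathcal D}\Sigma\succeq S_{\mathcal G}$. Put $n_Q=\langle Q^{-1},\Sigma\rangle=\langle Q^{-1},S_{\mathcal G}\rangle$. Since $P^2\preceq V+2\delta P$, inequality (6) gives

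$$
\int\langle Q^{-1},P^2\rangle\,d\nu_{\mathcal G}\le L_{\mathcal G}+n_Q+2\tau_{\mathcal G}\le3L_{\mathcal G}^++n_Q .
$$

Take cube roots in Lemma 6, integrate against $\nu_{\mathcal G}$, and use Hölder's inequality. This yields

$$n_Q^3\le bN_{\mathcal G}^2\,(3L_{\mathcal G}^++n_Q).$$

By (5), $(1+\kappa)N_{\mathcal G}\le L_{\mathcal G}^+$. So $r=(1+\kappa)n_Q/L_{\mathcal G}^+$ satisfies $r^3\le3(1+\kappa)b+br$, and therefore

$$r\le\big(3(1+\kappa)b\big)^{1/3}+\sqrt b.$$

Average over $Q$ and substitute into (12). Since $2\cdot3^{1/3}<3$, the general upper bound follows.

Now suppose $c=\kappa/(1+\kappa)^2\ge1/b$. If $L_{\mathcal D}\le b\tau_{\mathcal G}$, then $L_{\mathcal D}\le bL_{\mathcal G}^+$. Otherwise, (5) and (7), the latter applied to $\mathcal D$ and $\bar Q$, give

$$
L_{\mathcal G}^+\ge\tau_{\mathcal G}+cL_{\mathcal D}\Big(\frac{L_{\mathcal D}}{b\tau_{\mathcal G}}-1\Big)\ge\tau_{\mathcal G}+\frac{L_{\mathcal D}^2}{b^2\tau_{\mathcal G}}-\frac{L_{\mathcal D}}b\ge\frac{L_{\mathcal D}}b .
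$$

Thus $\mathrm{Gain}_b\le b$ in this range.

**Lower bounds.** Letting $p\to\infty$ in Example 1 gives $\mathrm{Gain}_b\ge b$. This suffices when $\kappa<1$. For $\kappa\ge1$, we build a problem in which an oscillation reaches the noisy coordinates only under grouping.

*Example 3.* Let $d_0=b+2$. On the first two coordinates, let $e=(1,1)/\sqrt2$ and $w=(1,-1)/\sqrt2$. Let $v$ be the unit vector with equal positive entries on the last $b$ coordinates, and let $I_b$ be the projection onto those coordinates. With $\gamma=(\kappa b)^{-1/3}\le1$ and $0<\theta<1$, put

$$
k=e+\gamma v,\qquad K_0=2ww^T+kk^T,\qquad\Sigma_0=4b\gamma^4vv^T+\theta I .
$$

For singletons, take $q=\sqrt{4\gamma^4+\theta}$ and

$$Q=2(ww^T+ee^T)+qI_b,\qquad Y_0=2(4-\theta)ww^T.$$

Here $k^TQ^{-1}k=\frac12+\gamma^2/q\le1$ and $(Q-K_0)w=0$, so (10) holds. The value is at least $\kappa bq\ge2(\kappa b)^{1/3}$.

For the groups $\{1,2\}$ and $\{3,\dots,b+2\}$, take

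$$
Q=2ww^T+p_1ee^T+p_2vv^T+\sqrt\theta\,(I_b-vv^T),\qquad Y_0=(4-\theta)ww^T+y\,kk^T,
$$

where $p_1^2=y+\theta$ and $p_2^2=\gamma^2y+4b\gamma^4+\theta$. By the intermediate value theorem, we can choose $y>0$ so that

$$k^TQ^{-1}k=1/p_1+\gamma^2/p_2=1.$$

Then (10) holds. Since $p_2\ge2\gamma^2$, we have $1\le p_1\le2$. Using $b\gamma^4\le1$, it follows that $\gamma\le p_2\le3$. As $\theta\to0$, the value is

$$
2+p_1+p_2+\frac{4\kappa b\gamma^4}{p_2}+O(\sqrt\theta)\le11+O(\sqrt\theta).
$$

Lemma 5 gives $\mathrm{Gain}_b\ge\frac2{11}(\kappa b)^{1/3}\ge\frac16(\kappa b)^{1/3}$. $\square$

### A.5 Proof of Theorem 3

*Step 1: the balanced measure is a point mass.* Let $\Sigma=\sigma^2K$, with any grouping. The noises driving different modes are then uncorrelated, and $s_i=\sigma^2\mu_i$. So the modes are uncorrelated, and Lemma 1 gives

$$
\Sigma+Y=P^{1/2}\,\psi(P^{-1/2}KP^{-1/2})\,P^{1/2},\qquad\psi(\mu)=\sigma^2\mu\,\frac{1+\kappa\mu}{1-\mu}. \tag{13}
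$$

On the convex set $\{P\in\mathcal B:P\succ K,\ P\succ\delta I\}$, define

$$
\Phi(P)=\operatorname{tr}\varphi(P)+\operatorname{tr}\Psi(K^{1/2}P^{-1}K^{1/2}),
$$

where $\varphi'(p)=(1-\delta/p)^2$ and $\Psi'(\mu)=\psi(\mu)/\mu$. The function $\varphi$ is strictly convex for $p>\delta$, the function $\Psi$ is convex and increasing, and inversion is operator convex. Hence $\Phi$ is strictly convex.

By (13), $\nabla\Phi=-P^{-1}EP^{-1}$, where $E=\Pi(\Sigma+Y)-V$. So at most one stable $V$ has $E=0$. In an eigenbasis of $V$, with eigenvalues $v_i$ and $p_i=\sqrt{v_i}+\delta$, the derivative of $V\mapsto\Phi(P)$ in the direction $E$ is

$$
-\sum_{i,j}\frac{E_{ij}^2}{p_ip_j(\sqrt{v_i}+\sqrt{v_j})}.
$$

This is negative unless $E=0$.

Let $\nu$ be balanced. Its support is a compact subset of $\{V\succeq S\}$, and near that support $\Phi\to\infty$ at the boundary of the stable set. Let $\chi$ be smooth, nondecreasing and eventually constant. Extend $\chi(\Phi)$ by that constant outside the stable set. The result is $C^1$ near the support, so it can be used in (3). Choosing $\chi'>0$ on arbitrarily long intervals shows that $E=0$ almost everywhere. Thus $\nu$ is the point mass at the unique stable solution of $V=\Pi(\Sigma+Y)$.

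*Step 2: the example.* Let $\kappa>1$, and let $u\in\mathbb R^d$ be the unit vector with equal positive entries. For small $\delta>0$, take

$$
K=\sqrt\kappa\,uu^T+\delta(I-uu^T),\qquad\Sigma=K/\delta .
$$

Suppose $P$ acts as a scalar on each of the two eigenspaces of $K$. By (13), the corresponding eigenvalues of $\Sigma+Y$, as functions of that scalar $p$, are

$$
c_1(p)=\frac{\sqrt\kappa}\delta\cdot\frac{p+\kappa^{3/2}}{p-\sqrt\kappa},\qquad c_2(p)=\frac{p+\kappa\delta}{p-\delta}.
$$

Both decrease from $+\infty$ on their stable ranges. Each scalar equation below therefore has exactly one stable root.

For the single group, the solution is $P=p_1uu^T+p_2(I-uu^T)$ with $(p_i-\delta)^2=c_i(p_i)$. The number $p_2$ does not depend on $d$, and it tends to $1$ as $\delta\to0$. By (5),

$$L_{\mathcal G}\ge(1+\kappa)(d-1)/p_2.$$

For singletons, the solution is $P=pI$ with

$$(p-\delta)^2=\frac1dc_1(p)+\Big(1-\frac1d\Big)c_2(p).$$

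For small $\delta$ we have $(\sqrt\kappa-\delta)^2>c_2(\sqrt\kappa)$, so $p\to\sqrt\kappa$ as $d\to\infty$. By (5),

$$L_{\mathcal D}\le dp+\frac{\kappa\operatorname{tr}\Sigma}{p}=d\big(2\sqrt\kappa+o(1)\big).$$

Consequently,

$$
\liminf_{d\to\infty}\frac{L_{\mathcal G}}{L_{\mathcal D}^+}\ \ge\ \frac{1+\kappa}{p_2\,(2\sqrt\kappa+2\delta)} .
$$

The right side tends to $R$ as $\delta\to0$, and Lemma 3 completes the proof. $\square$
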